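# How Much Source Dominance Survives Edge Selection? A Sharp Threshold for Convex Analysis of Mixtures

Claude

*Autonomous unpublished manuscript*

*Abstract*— When non-negative sources have no well-grounded points, the lateral edges of the data cone still include the purest data point of every source. Convex Analysis of Mixtures (CAM) and related methods, however, report only a few rays of this cone. We determine how much purity a short list of rays can guarantee, for noise-free, normalized mixtures with a mixing matrix of full column rank. Suppose that each of the $K$ sources has share at least $\beta<1$ in some data point. Let $G(\beta)$ equal $0$ for $\beta\le 1/2$, $2\beta-1$ for $1/2\le\beta\le 2/3$, and $\beta-(1-\beta)^2/(2\beta-1)$ for $\beta\ge 2/3$. We prove that any rule that stays in the data cone needs $\Omega(\delta e^{\delta^2K/150})$ rays in the worst case to guarantee share $G(\beta)+\delta$ for every source, where $0<\delta\le1/2$. This holds even with randomization and unlimited computation. The threshold is exact. Share $G(\beta)$ is guaranteed by $O_\beta(K^2)$ rays for every $\beta$, and by $K$ rays if $\beta\le2/3$ or $\beta>3/4$. These optimal lists are not claimed to be efficiently computable. For $1/2<\beta\le2/3$, a linear program approaches the threshold with high probability using $O(K\log K)$ edges at fixed $\beta$ and accuracy.

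## I. INTRODUCTION

Non-negative blind source separation seeks a factorization $\mathbf X=\mathbf{AS}$ of an $M\times N$ observation matrix, where $\mathbf A$ is an unknown $M\times K$ mixing matrix and $\mathbf S$ is an unknown non-negative source matrix. If every source has a Well-Grounded Point (WGP), that is, a data point to which no other source contributes, the columns of $\mathbf A$ appear in the data. Many methods therefore choose their estimates of these columns inside the data cone. Examples are CAM [1], N-FINDR [2], vertex component analysis [3], archetypal analysis [4], and algorithms for separable non-negative matrix factorization [5]–[7].

WGPs are often missing. Their absence can be treated as noise, but the resulting guarantees require the impurity to be small relative to the conditioning of $\mathbf A$ [5]–[8]. Minimum-volume methods extrapolate beyond the data cone, and their guarantees require data that are widely scattered in the source simplex [9], [10]. Zhu, Wang, Miller, and Wang gave a guarantee that needs neither condition [1, Theorem 3]. If $\mathbf A$ has full column rank, then for every source some lateral edge of the data cone attains the *maximum source dominance*, the largest share of that source in any data point.

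That theorem concerns the set of all lateral edges, which may be the entire data set. The CAM algorithm goes on to keep only $K$ rays, chosen by clustering and by a model fitting criterion. It is natural to ask whether a better criterion, or a moderately longer list, could carry the guarantee over to the final output.

We show that this is impossible and find the exact loss. Suppose that every source has maximum dominance at least $\beta$. The dominance that lists of polynomial length can guarantee as $K$ grows is

$$
G(\beta)=\begin{cases}0, & 0<\beta\le 1/2,\\[2pt] 2\beta-1, & 1/2\le\beta\le 2/3,\\[2pt] \beta-\dfrac{(1-\beta)^2}{2\beta-1}, & 2/3\le\beta<1.\end{cases}\tag{1}
$$

Any fixed improvement on $G(\beta)$ requires exponentially many rays. The lower bound comes from one data set with exponentially many valid factorizations, each of which singles out a different edge. The matching guarantee comes from a sharp inequality between any two factorizations of the same data.

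Section II states these results. Section III gives an efficient selection algorithm, and Section IV gives small examples. Section V discusses related work and the remaining questions. All proofs are in the Appendix.

## II. THEORY AND METHODS

### A. Assumptions of the Model

Let $\mathbf x_n$, $\mathbf a_k$, and $\mathbf s_n$ denote the columns of $\mathbf X$, $\mathbf A$, and $\mathbf S$, with every $\mathbf x_n\ne\mathbf 0$. Fix $0<\beta<1$. We assume the following.

(*B*1) $\mathbf S$ is non-negative and has full row rank.

(*B*2) $\mathbf X=\mathbf{AS}$ holds exactly, and $\mathbf A$ has full column rank.

(*B*3) A vector $\boldsymbol\gamma$ with $\boldsymbol\gamma^T\mathbf a_k>0$ for all $k$ is known. Columns are scaled so that $\boldsymbol\gamma^T\mathbf a_k=\boldsymbol\gamma^T\mathbf x_n=1$. Each $\mathbf s_n$ then has unit sum.

(*B*4) $\max_n s_{k,n}\ge\beta$ for every $k$.

The first three assumptions are the setting and normalization of [1, Theorem 3]. For non-negative $\mathbf A$, one can take $\boldsymbol\gamma=\mathbf 1$. Assumption (*B*4) replaces well-groundedness, which is the limiting case $\beta=1$. Throughout, we write

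$$\eta=1-\beta,\qquad \theta=2\beta-1,\qquad q=\eta/\beta,\qquad G=G(\beta).$$

Let $D$ be the convex hull of the normalized data points. Each ray of the data cone meets $D$ once, so we call the points of $D$ *rays*. The *lateral edges* are the vertices of $D$.

**Definition 1.** An *explanation* of $\mathbf X$ is a factorization satisfying (*B*1)–(*B*4) for the given $\boldsymbol\gamma$ and $\beta$. We identify its $k$th *source* with the linear function $f_k$ on the column space of $\mathbf X$ that equals $1$ at $\mathbf a_k$ and $0$ at the other columns of $\mathbf A$. An *anchor* of $f_k$ is a lateral edge $\mathbf b_k$ with $f_k(\mathbf b_k)\ge\beta$.

Thus $f_k(\mathbf x_n)=s_{k,n}$, and the sources are non-negative and sum to one on $D$. Anchors exist because a linear function attains its maximum over $D$ at a vertex. All explanations of $\mathbf X$ have $K=\operatorname{rank}\mathbf X$ sources.

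**Definition 2.** A list of rays $\mathbf y_1,\dots,\mathbf y_L\in D$ *retains dominance* $g$ for an explanation if

$$\max_{l} f_k(\mathbf y_l)\ge g\qquad\text{for every }k.$$

A *selection rule* maps $(\mathbf X,\boldsymbol\gamma,\beta)$ to a list of rays, possibly at random.

The rays need not be data points, so the definition covers the sector central rays of CAM. Such a ray $\mathbf r$ is a positive multiple of $\sum_n(\mathbf r^T\mathbf x_n)\mathbf x_n$, summed over a sector on which [1] imposes $\mathbf r^T\mathbf x_n\ge0$.

### B. The Limit of Ray Selection

Our main result is the following lower bound (see Appendix A).

**Theorem 1 (Exponential lower bound).** Let $0<\beta<1$ and $0<\delta\le1/2$. Let $K$ and $P$ be integers with $2\le P\le e^{\delta^2K/150}$. There is a positive $K\times(P+K-1)$ matrix $\mathbf X$, with $\boldsymbol\gamma=\mathbf 1$, that has $P$ explanations with positive mixing matrices such that:

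(i) every list of $L$ rays retains dominance $G+\delta$ for at most $L/\delta$ of them;

(ii) every list of $L$ data points retains dominance $G+\delta$ for at most $L$ of them.

Consequently, for every rule that returns at most $L$ rays, there is an explanation for which it retains $G+\delta$ with probability at most $L/(\delta P)$.

By (ii), a list of data points that works for all explanations can omit at most $K-1$ of the $N$ points. The theorem does not depend on having exponentially many observations. For fixed $\delta$ and large $K$, a data set with $O(K/\delta)$ points already makes every rule with $K$ rays fail with probability at least $0.9$ for some explanation.

### C. Attainability of the Limit

To show that $G$ is the exact threshold, we compare different explanations of the same data (see Appendices B–E).

**Lemma 1.** Let $\beta>1/2$ and fix an explanation. Let $h$ be a linear function with $h\ge0$ on $D$ and $\max_D h\ge\beta$. Let $k$ maximize $h(\mathbf a_k)$, and put $m=h(\mathbf a_k)$.

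(a) We have $m\ge\beta$ and $h(\mathbf a_l)\ge-qm$ for all $l$. Moreover, $h\ge f_k-\eta$ on $D$, and $h(\mathbf b_k)\ge m\theta/\beta\ge\theta$.

(b) If $f_j\ge h-d$ on $D$ for some $d<\theta$, then $j=k$.

**Definition 3.** Two sources $f$ and $f'$, from the same or different explanations of $\mathbf X$, are *partners* if $|f-f'|\le\eta$ on $D$.

**Lemma 2 (Pairing).** If $\beta>2/3$, every source has exactly one partner in every explanation. If $\beta>3/4$, partnership is transitive.

In particular, for $\beta>2/3$ the data determine $\mathbf S$ up to a row permutation and an entrywise error of $1-\beta$. This holds for every $K$, however badly $\mathbf A$ is conditioned.

**Lemma 3 (Exchange inequality).** Let $\beta>2/3$, and let $f,f'$ be partners with anchors $\mathbf b,\mathbf b'$. Then

$$f'(\mathbf b)+f(\mathbf b')\ge 2G.\tag{2}$$

**Theorem 2 (Attainability).** Let $1/2<\beta<1$, and suppose that $\mathbf X$ has an explanation. There is a single list that retains dominance $G$ for all explanations of $\mathbf X$. It can be taken to consist of:

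(i) $K$ lateral edges, if $\beta\le2/3$;

(ii) $K$ rays, if $\beta>3/4$;

(iii) at most $C_\beta K^2$ lateral edges, if $\beta>2/3$, where $C_\beta$ depends only on $\beta$.

For $\beta\le1/2$, any one ray retains $G=0$.

Let $L^*(K,\beta,g)$ be the least $L$ such that every rank-$K$ data set with an explanation has a list of $L$ rays retaining $g$ for all its explanations. The two theorems give the following dichotomy for every $0<\beta<1$.

(1) If $g\le G(\beta)$, then $L^*=O_\beta(K^2)$. Outside the interval $2/3<\beta\le3/4$, we have $L^*\le K$.

(2) If $g\ge G(\beta)+\delta$ with $0<\delta\le1/2$, then $L^*\ge\delta\lfloor e^{\delta^2K/150}\rfloor$.

### D. Selection of $K$ Data Points Below One Half

For $\beta\le1/2$, we can also give the exact finite-dimensional value for lists of $K$ data points (see Appendix F).

**Theorem 3 (Exact value).** Let $\beta\le1/2$, and let $K\ge3$ be odd. For every rank-$K$ data set, any $K$ lateral edges spanning a simplex of maximum volume retain dominance $2\beta/(K+1)$ for all explanations. There is a data set with $K+1$ points for which no $K$ data points retain more for all explanations.

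Thus every source may have a data point that is 50% pure, while any choice of $K$ data points risks leaving some source with share below $1/K$ in all of them.

## III. SELECTION ALGORITHM

The lists in Theorem 2 are defined through explanations of $\mathbf X$, which we do not know how to find efficiently. The following algorithm needs only $\beta>1/2$. Its linear program adapts the self-dictionary program of [6] by allowing negative coefficients.

**Edge Sampling Algorithm** (parameters $0<\delta,\xi<1$)

(1) Detect the distinct lateral edges $\mathbf Y=[\mathbf y_1\cdots\mathbf y_J]$ by linear programming. Set $\kappa=\beta/\theta$.

(2) Find non-negative $\mathbf p\in\mathbb R^J$ and $\mathbf Z^+,\mathbf Z^-\in\mathbb R^{J\times J}$ such that, for all $i$ and $j$,

$$\mathbf Y=\mathbf Y(\mathbf Z^+-\mathbf Z^-),\qquad \sum_l Z^+_{lj}\le\kappa,\qquad Z^+_{ij}\le\kappa p_i,\qquad \sum_lp_l=K.\tag{3}$$

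(3) Draw $L=\lceil(\kappa K/\delta)\ln(K/\xi)\rceil$ edges independently, choosing $\mathbf y_i$ with probability $p_i/K$.

**Theorem 4 (Efficient selection).** Let $\beta>1/2$, and suppose that $\mathbf X$ has an explanation. Then (3) is feasible. For each fixed explanation, the output retains dominance $(1-\delta)(2\beta-1)$ with probability at least $1-\xi$.

The proof is in Appendix G. For rational inputs, the running time is polynomial in the input length and $L$. When $1/2<\beta\le2/3$, the retained dominance is within a factor $1-\delta$ of the threshold $G$.

## IV. EXAMPLES

Table I shows the size of the loss. It is of second order in the impurity near $\beta=1$, but half of the dominance is lost at $\beta=2/3$.

TABLE I. DOMINANCE GUARANTEED BY ALL EDGES AND BY SHORT LISTS

| All edges, $\beta$ | 0.5 | 0.6 | 2/3 | 0.7 | 0.75 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
| Short lists, $G(\beta)$ | 0 | 0.2 | 1/3 | 0.475 | 0.625 | 0.733 | 0.888 |

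### A. Three Sources and Four Data Points

For lists of $K$ data points and $\beta\ge2/3$, the value $G$ already appears at $K=3$. Let

$$\mathbf X=\mathbf S=\begin{bmatrix}\beta&G&\eta&0\\ \eta&0&\beta&\eta\\ 0&1-G&0&\beta\end{bmatrix}.$$

Its null space is spanned by $(\theta,-\theta,-\eta,\eta)^T$. Form $\mathbf S'$ by exchanging columns 1 and 2 and exchanging columns 3 and 4. The null space is unchanged, so $\mathbf S'$ is the source matrix of a second explanation of $\mathbf X$.

Omitting column 1 or 2 leaves the first source of $\mathbf S$ or $\mathbf S'$, respectively, with dominance $G$. Omitting column 3 or 4 leaves the second source of $\mathbf S$ or $\mathbf S'$ with dominance $\eta\le G$. At $\beta=0.7$, therefore, no three data points guarantee more than $0.475$. For $\beta>2/3$, the two first sources also attain equality in (2) and in Definition 3.

### B. A Regular Nonagon

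Partnership need not be transitive for all $\beta>2/3$. Let $D$ be a regular nonagon. Extending every third side gives three enclosing triangles. Each is an explanation with $\beta=(1+\sec20^\circ)/3\approx0.688$.

Sources related by a $40^\circ$ rotation differ by at most $\frac23\tan20^\circ<\eta$ on $D$, so they are partners. Three such rotations lead to a different source of the original triangle. This is why part (iii) of Theorem 2 needs a separate argument.

## V. CONCLUSION AND DISCUSSION

Maximum source dominance is a property of the complete edge set, and in the worst case it does not pass to any short list of rays. The curve (1) gives exactly what does pass, with changes of regime at $\beta=1/2$ and $\beta=2/3$. Since Theorem 1 concerns indistinguishable explanations of noise-free data, no improvement of the clustering or fitting stages can overcome it.

Among later results on edges, the closest is that of Mizutani [8]. He shows that the complete edge set of nearly separable data contains points close to all mixing columns, provided the noise is small. Our question is what survives when that set is reduced, at any level of impurity.

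The closest general bounds come from discretization of the uniform norm. Barvinok [11, Lemma 3.1] finds $4K$ points that preserve the maximum absolute value of every linear function up to a factor $3\sqrt K$. Krieg, Pozharska, Ullrich, and Ullrich [12] obtain the same order with $2K$ points. Kashin, Konyagin, and Temlyakov [13] show that a constant factor can require exponentially many points. These results concern arbitrary signed functions, whereas sources must form a non-negative basis that sums to one and satisfies (*B*4). Applied here, [11] retains $\beta/(3\sqrt K)$. For $\beta>1/2$, Theorem 2 replaces this with the optimal constant. For fixed $\beta\le1/2$, Theorem 1 shows that it is optimal up to a factor $O(\sqrt{\log K})$ among lists of polynomial length.

Several of our tools are borrowed. The study of all feasible factorizations goes back to self-modeling curve resolution [14]. The random code in Appendix A is standard. The positive half of Theorem 3 is the maximum-volume argument of Auerbach's lemma, whose linear loss is known to be necessary for signed functions (see [12]). The combination of a minimax argument with an $\varepsilon$-net in Appendix E follows an idea used for tournaments in [15].

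Three questions remain open. We do not know whether $K$ rays attain $G$ when $2/3<\beta\le3/4$. We do not know whether $G$ can be approached efficiently by short lists when $\beta>2/3$. Finally, our lower bounds do not cover estimators that leave the data cone, such as those of [9], [10].

## APPENDIX

### A. Proof of Theorem 1

*The code.* Put $r=\lceil2/\delta\rceil\le5/(2\delta)$ and $t=\lfloor(K-1)/(2r)\rfloor$. The condition $e^{\delta^2K/150}\ge2$ implies $K\ge4r$. Hence $t\ge K/(4r)$ and

$$t/(6r)\ge K/(24r^2)\ge\delta^2K/150\ge\ln P.$$

Split an index set $I$ of size $rt$ into $t$ blocks of size $r$. Draw $P$ subsets of $I$ independently, each containing one independent uniform element of every block. By the Chernoff bound, two of them share at least $2t/r$ elements with probability at most $e^{-t/(3r)}\le P^{-2}$. A union bound gives a family $\Sigma$ of $P$ distinct $t$-subsets with

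$$\rho:=\max_{\sigma\ne\tau\in\Sigma}|\sigma\cap\tau|/t<2/r\le\delta.$$

*The data.* Assume first that $\beta>1/2$. Label $2rt+1$ standard basis vectors of $\mathbb R^K$ as $\mathbf e_0$ and $\mathbf e_i^\pm$, $i\in I$. Call the others padding vectors. The columns of $\mathbf X$ are the padding vectors together with

$$\mathbf u_i^\pm=\beta\mathbf e_i^\pm+\eta\mathbf e_i^\mp\quad(i\in I),\qquad \mathbf z_\tau=\beta\mathbf e_0+\frac\eta t\sum_{i\in\tau}\mathbf e_i^+\quad(\tau\in\Sigma).$$

There are $P+K-1$ columns, each with unit sum. They span $\mathbb R^K$ because $\beta\ne\eta$.

*The explanations.* Put $\lambda=\min(1,\eta/\theta)$. Then

$$G=\beta-\lambda\eta,\qquad \lambda\theta\le\eta,\qquad \lambda\theta\le\theta\le G.$$

For $\sigma\in\Sigma$, define a linear map $\mathbf R_\sigma$ that fixes the padding vectors and satisfies

$$\mathbf R_\sigma\mathbf e_0=(1-\lambda\eta)\mathbf e_0+\frac{\lambda\eta}{t}\sum_{i\in\sigma}\mathbf e_i^-.$$

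For $i\in\sigma$, set

$$\mathbf R_\sigma\mathbf e_i^+=\mathbf e_i^++\lambda\beta(\mathbf e_0-\mathbf e_i^-),\qquad \mathbf R_\sigma\mathbf e_i^-=\mathbf e_i^--\lambda\eta(\mathbf e_0-\mathbf e_i^-).$$

For $i\notin\sigma$, use the same two formulas with the superscripts $+$ and $-$ exchanged. The map $\mathbf R_\sigma$ preserves coordinate sums.

To see that it is invertible, suppose that $\mathbf R_\sigma\mathbf v=\mathbf 0$. The padding coordinates of $\mathbf v$ vanish. For $i\notin\sigma$, the $\mathbf e_i^-$ coordinate gives $v_i^-=0$, and then the $\mathbf e_i^+$ coordinate gives $v_i^+=0$. For $i\in\sigma$, we get $v_i^+=0$ and $(1+\lambda\eta)v_i^-=-\lambda\eta v_0/t$. The coordinate sum of $\mathbf v$ is therefore $v_0/(1+\lambda\eta)$. This sum is zero, so $\mathbf v=\mathbf 0$.

Set $\mathbf A_\sigma=\mathbf R_\sigma^{-1}$ and $\mathbf S_\sigma=\mathbf R_\sigma\mathbf X$. Since $\beta^2-\eta^2=\theta$, for $i\in\sigma$ we have

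$$\mathbf R_\sigma\mathbf u_i^+=\beta\mathbf e_i^++(\eta-\lambda\theta)\mathbf e_i^-+\lambda\theta\,\mathbf e_0,\qquad \mathbf R_\sigma\mathbf u_i^-=\mathbf u_i^-.\tag{4}$$

For $i\notin\sigma$, the same holds with the superscripts exchanged. Direct substitution also gives

$$\mathbf R_\sigma\mathbf z_\tau=\Big(G+\lambda\eta\frac{|\sigma\cap\tau|}{t}\Big)\mathbf e_0+\frac\eta t\Big[\sum_{i\in\tau\cap\sigma}\mathbf e_i^++(1+\lambda\eta)\sum_{i\in\tau\setminus\sigma}\mathbf e_i^++\lambda\beta\sum_{i\in\sigma\setminus\tau}\mathbf e_i^-\Big].\tag{5}$$

All these vectors are non-negative. The source indexed by $\mathbf e_i^\pm$ has share $\beta$ at $\mathbf u_i^\pm$. The source indexed by $\mathbf e_0$, which we call $f_\sigma$, has share $\beta$ at $\mathbf z_\sigma$. The padding sources have WGPs. Thus $(\mathbf A_\sigma,\mathbf S_\sigma)$ is an explanation.

*Counting.* By (4) and (5), $f_\sigma\le G+\lambda\eta\rho$ at every data point other than $\mathbf z_\sigma$, and $f_\sigma(\mathbf z_\sigma)=G+\lambda\eta$. Write a ray $\mathbf y$ as a convex combination of data points, with weight $\nu_\sigma$ on $\mathbf z_\sigma$. Since $\lambda\eta\le1/2$,

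$$f_\sigma(\mathbf y)\le G+\rho/2+\nu_\sigma/2\le G+\delta/2+\nu_\sigma/2.\tag{6}$$

Hence $f_\sigma(\mathbf y)\ge G+\delta$ forces $\nu_\sigma\ge\delta$. This can hold for at most $1/\delta$ sets $\sigma$, and for at most one if $\mathbf y$ is a data point. This proves (i) and (ii). Averaging over $\sigma$ gives the statement about randomized rules.

If $\beta\le1/2$, run the construction with a value $\beta'>1/2$ so close to $1/2$ that $G(\beta')+\rho/2\le\delta/2$. Its explanations satisfy (*B*4) for $\beta$, and the outer inequality in (6) holds with $G=0$. The same count applies.

Finally, multiply $\mathbf X$ and every $\mathbf A_\sigma$ on the left by $(\mathbf I+c\mathbf 1\mathbf 1^T)/(1+cK)$. For large $c$, this invertible map makes all these matrices positive. It preserves their unit column sums and leaves every $\mathbf S_\sigma$ unchanged. ∎

### B. Proof of Lemma 1

On $D$, the value $h(\mathbf y)=\sum_lf_l(\mathbf y)h(\mathbf a_l)$ is a convex combination of the numbers $h(\mathbf a_l)$.

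(a) It follows that $m\ge\beta$. From $0\le h(\mathbf b_l)\le\beta h(\mathbf a_l)+\eta m$, we get $h(\mathbf a_l)\ge-qm$. Therefore, on $D$,

$$h\ge mf_k-qm(1-f_k)=\frac m\beta(f_k-\eta).$$

At $\mathbf b_k$, this gives $h(\mathbf b_k)\ge m\theta/\beta\ge\theta$. It also gives $h\ge f_k-\eta$ wherever $f_k\ge\eta$. Elsewhere that inequality follows from $h\ge0$.

(b) Suppose that $j\ne k$, and put $c=h(\mathbf a_j)\le m$. Choose $\mathbf y\in D$ with $h(\mathbf y)\ge\beta$. Then $f_j(\mathbf y)\ge\beta-d>\eta$, so

$$\beta\le f_j(\mathbf y)c+(1-f_j(\mathbf y))m\le\eta c+\beta m.$$

Let $p=f_j(\mathbf b_k)\in[0,\eta]$. By (a),

$$
\begin{aligned}
h(\mathbf b_k)&\ge\beta m+pc-(\eta-p)qm\\
&=\Big(1-\frac p\eta\Big)\frac{m\theta}\beta+\frac p\eta(\beta m+\eta c)\\
&\ge\Big(1-\frac p\eta\Big)\theta+\frac p\eta\beta=\theta+p.
\end{aligned}
$$

The hypothesis gives $h(\mathbf b_k)\le p+d<p+\theta$, a contradiction. ∎

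### C. Proof of Lemma 2

Let $\beta>2/3$, so that $\eta<\theta$. Let $f'$ be a source of an explanation $T'$, and let $T$ be any explanation. Lemma 1(a), applied in $T$ with $h=f'$, gives a source $f$ of $T$ with $f'\ge f-\eta$.

Now work in $T'$ with $h=f$. By Lemma 1(b), the mixing column that maximizes $f$ is the column of $f'$. Lemma 1(a) then gives $f\ge f'-\eta$. Thus $f$ and $f'$ are partners. By Lemma 1(b), applied in $T$ with $h=f'$, there is no other partner.

If $\beta>3/4$, then $2\eta<\theta$. Two sources $f,f''$ with a common partner satisfy $|f-f''|\le2\eta$. Lemma 1(b) with $d=2\eta$, followed by Lemma 1(a), gives $f''\ge f-\eta$. By symmetry, $f\ge f''-\eta$. ∎

### D. Proof of Lemma 3

Work in the explanation of $f=f_k$. Put $u=f'(\mathbf b)$, $v=f(\mathbf b')$, and $m=f'(\mathbf a_k)$. By Lemma 1(b), $\mathbf a_k$ maximizes $f'$ among the mixing columns. We claim that

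$$\beta\le m\le\beta u/\theta,\qquad -qm\le f'(\mathbf a_l)\le q+q^2m\quad(l\ne k).\tag{7}$$

Only the last upper bound is not contained in Lemma 1(a). To prove it, let $p=f(\mathbf b_l)\in[0,\eta]$. Partnership and $m(1+q)=m/\beta\ge1$ give

$$p+\eta\ge f'(\mathbf b_l)\ge\beta f'(\mathbf a_l)+pm-(\eta-p)qm\ge\beta f'(\mathbf a_l)-\eta qm+p.$$

Cancelling $p$ and dividing by $\beta$ proves the claim.

Evaluating $f'$ at $\mathbf b'$ now gives

$$\beta\le vm+(1-v)(q+q^2m)=(1-v)q+\frac{m(\eta^2+v\theta)}{\beta^2}.$$

Substitute $m\le\beta u/\theta$ and multiply by $\beta$. Since $\beta^2-\eta=\theta G$ and $\eta^2/\theta=\beta-G$, the result is

$$\theta G\le uv+(\beta-G)u-\eta v.$$

The same inequality holds with $u$ and $v$ exchanged. Average the two, put $s=(u+v)/2$, and use $uv\le s^2$. We obtain $\theta G\le s^2+(\theta-G)s$, which is $(s-G)(s+\theta)\ge0$. Hence $s\ge G$. ∎

### E. Proof of Theorem 2

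*Part (i).* Take the $K$ anchors of any one explanation. By Lemma 1(a), every source of every explanation is at least $\theta=G$ at one of them.

For the other parts, fix an anchor for each source of each explanation. Fix also a reference explanation and one of its sources $f^0$, with anchor $\mathbf b^0$. For an explanation $T$, let $f_T$ be the partner of $f^0$ in $T$, and let $\mathbf b_T$ be its anchor. By Lemma 2, every source is a partner of one of the $K$ reference sources. It therefore suffices to cover the sources $f_T$ and then repeat for each choice of $f^0$.

*Part (ii).* By transitivity, any two sources $f_T,f_U$ are partners. For every probability vector $\mu$ on a finite set of explanations, (2) gives

$$\sum_{T,U}\mu_T\mu_U\,f_U(\mathbf b_T)\ge G.$$

Thus the function $\sum_U\mu_Uf_U$ is at least $G$ somewhere on $D$. By the minimax theorem, some $\mathbf y\in D$ has $f_U(\mathbf y)\ge G$ for every $U$ in the finite set. Since $D$ is compact, one $\mathbf y$ works for all $U$.

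*Part (iii).* Put $\varepsilon=\theta-\eta>0$. Call a source $g$ *relevant* if $g(\mathbf b^0)\ge\varepsilon$. Each explanation has at most $1/\varepsilon$ relevant sources. Since $f_U(\mathbf b^0)\ge\beta-\eta=\theta$, each $f_U$ and all its partners are relevant.

Say that $T$ *serves* $U$ if $f_U\ge G$ at the anchor of some relevant source of $T$. Every explanation serves itself. Call a finite family of explanations *independent* if no member serves another. We first show that an independent family has at most $C_0=(4/\varepsilon)^{\lceil1/\varepsilon\rceil}$ members.

*Step 1: two members.* Let $T\ne U$ belong to an independent family, and let $g$ be the partner of $f_U$ in $T$. Then $f_U<G$ at the anchor of $g$, so (2) gives $g(\mathbf b_U)>G$. Also $f_T(\mathbf b_U)<G$, because $U$ does not serve $T$. Hence $g\ne f_T$.

By (7), the value of $f_U$ at the mixing column of $g$ lies in $[\beta,\beta G/\theta]$. Its values at the other mixing columns of $T$ lie in $[-\eta G/\theta,\ q+q\eta G/\theta]$. The first interval has length at most $\beta\eta/\theta\le1$. The second has length $q(1+G/\theta)$. This is at most $1$ exactly when $\eta G\le\theta^2$, which holds because

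$$\theta(\theta^2-\eta G)=(\theta-\eta)^2(\theta+\eta).$$

*Step 2: three members.* Define $s(U,W)=\frac12\big[f_U(\mathbf b_W)+f_W(\mathbf b_U)\big]$. Suppose that $T,U,W$ are distinct members, and that $f_U$ and $f_W$ have the same partner $g$ in $T$. By Step 1, $|f_U-f_W|\le1$ at every mixing column of $T$. Writing $g_1,\dots,g_K$ for the sources of $T$, we get

$$
\begin{aligned}
2\beta-2s(U,W)&\le(f_U-f_W)(\mathbf b_U-\mathbf b_W)\\
&\le\sum_l|g_l(\mathbf b_U)-g_l(\mathbf b_W)|\\
&=2-2\sum_l\min\{g_l(\mathbf b_U),g_l(\mathbf b_W)\}.
\end{aligned}
$$

In the last sum, keep only the terms of the two distinct sources $g$ and $f_T$. The first exceeds $G\ge\theta$. Therefore

$$s(U,W)\ge\varepsilon+\min\{f_T(\mathbf b_U),f_T(\mathbf b_W)\}.\tag{8}$$

*Step 3: iteration.* Suppose that a subfamily has $n\ge2$ members and that $s\ge j\varepsilon$ for all its pairs. In each pair, at least one of the two terms defining $s$ is at least $j\varepsilon$. Hence some member $T$ has $f_T(\mathbf b_U)\ge j\varepsilon$ for at least $(n-1)/2\ge n/4$ other members $U$. For at least $\varepsilon n/4$ of these, $f_U$ has the same partner in $T$. By (8), they form a subfamily with $s\ge(j+1)\varepsilon$ for all pairs.

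Start with the whole family and $j=0$. If it had more than $C_0$ members, then after $\lceil1/\varepsilon\rceil$ steps a pair with $s\ge1$ would remain. Independence gives $s<G<1$, so the bound $C_0$ holds.

*Step 4: the list.* Let $H_U$ be the set of lateral edges at which $f_U\ge G$. There are finitely many distinct such sets. Keep one explanation for each, and join two kept explanations if either serves the other. This graph has independence number at most $C_0$.

In a graph with independence number $\alpha$, two independent draws from any distribution on the vertices are equal or adjacent with probability at least $1/\alpha$. This is the Motzkin–Straus theorem [16]. So for every distribution $\mu$ on the kept explanations, some $T$ serves a set of $\mu$-mass at least $1/(2C_0)$. The anchor of one of its relevant sources then lies in $H_U$ with $\mu$-probability at least $\omega=\varepsilon/(2C_0)$. By the minimax theorem, there is a distribution on the lateral edges that gives mass at least $\omega$ to every $H_U$.

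Each $H_U$ is cut out by the homogeneous half-space $f_U(\mathbf y)-G\boldsymbol\gamma^T\mathbf y\ge0$ in a $K$-dimensional space. These sets therefore have VC-dimension at most $K$. For such a set system, the $\varepsilon$-net theorem [17, Ch. 10] gives $O(K\omega^{-1}\log\omega^{-1})$ points that meet every set of mass at least $\omega$. Taking the union over the $K$ choices of $f^0$ proves (iii). ∎

### F. Proof of Theorem 3

Let the lateral edges $\mathbf y_1,\dots,\mathbf y_K$ span a simplex of maximum volume. By Cramer's rule, any anchor can be written as $\mathbf b=\sum_lc_l\mathbf y_l$ with $|c_l|\le1$. Since $\sum_lc_l=1$, the positive coefficients sum to at most $(K+1)/2$. The source $f$ anchored at $\mathbf b$ thus satisfies

$$\beta\le f(\mathbf b)\le\frac{K+1}2\max_lf(\mathbf y_l).$$

For the converse, write $K=2p-1$. Index $2p$ data points by $I=\{i_1,\dots,i_p\}$ and $J=\{j_1,\dots,j_p\}$. Let $V\subset\mathbb R^{2p}$ be the $K$-dimensional space of vectors with equal sums over $I$ and $J$. Define

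$$\mathbf w=\mathbf e_{j_1}+\frac{\mathbf 1_I}p,\qquad \mathbf v_k^\pm=\frac{\mathbf e_{j_k}}2+\frac{\mathbf 1_I\pm(\mathbf e_{i_k}-\mathbf e_{i_1})}{2p}\quad(2\le k\le p).$$

These $K$ vectors are non-negative, lie in $V$, and sum to $\mathbf 1$. The differences $\mathbf v_k^+-\mathbf v_k^-$ are independent and vanish on $J$, while $\mathbf w$ and the sums $\mathbf v_k^++\mathbf v_k^-$ restrict to the standard basis on $J$. So they form a basis of $V$.

Replace $\mathbf w$ by $\beta\mathbf w$ and $\mathbf v_2^+$ by $\mathbf v_2^++\eta\mathbf w$. The resulting vectors are the rows of a source matrix satisfying (*B*4). Its source $\beta\mathbf w$ is at most $\beta/p=2\beta/(K+1)$ outside $j_1$.

The space $V$ is invariant under permutations within $I$, permutations within $J$, and the exchange of $I$ with $J$. Hence such a source matrix exists with any index in place of $j_1$. All these matrices have row space $V$ and unit column sums. Taking one of them as $\mathbf X$, with $\boldsymbol\gamma=\mathbf 1$, makes each the source matrix of an explanation. Any list of $K$ data points omits some index, and it retains at most $2\beta/(K+1)$ for the corresponding explanation. ∎

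### G. Proof of Theorem 4

The source vectors of the anchors of an explanation form a matrix $\mathbf B=\beta\mathbf I+\eta\mathbf Q$, where $\mathbf Q$ is column-stochastic. Thus $\|\mathbf{Bc}\|_1\ge\theta\|\mathbf c\|_1$ for all $\mathbf c$. Every edge is therefore a combination of the anchors whose coefficients have sum $1$ and $\ell_1$-norm at most $1/\theta$. The positive coefficients sum to at most $(1+1/\theta)/2=\kappa$. Let $\mathbf p$ be the indicator of the anchors, and let $\mathbf Z^\pm$ hold the positive and negative parts of the coefficients. This solves (3).

Now take any solution of (3). Let a source $f$ attain its maximum $m\ge\beta$ over $D$ at $\mathbf y_j$. Put $H=\{i:f(\mathbf y_i)\ge(1-\delta)m/\kappa\}$. Then

$$m\le\sum_iZ^+_{ij}f(\mathbf y_i)\le(1-\delta)m+m\kappa\sum_{i\in H}p_i.$$

Each draw therefore lands in $H$ with probability at least $\delta/(\kappa K)$, and all $L$ draws miss $H$ with probability at most $\xi/K$. On $H$ we have $f\ge(1-\delta)\theta$. A union bound over the $K$ sources completes the proof. ∎
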